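# A SHORT PROOF OF THE ORACLE INEQUALITY FOR THE RELATIVE DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chagny and Lacour proved that a trigonometric projection estimator of the relative density, selected by a Goldenshluger–Lepski rule, satisfies an oracle inequality. We give a short proof of this theorem and of its version with an estimated penalty. Given the reference sample, the ranks of the other observations lie on a regular grid, with probabilities governed by uniform spacings. We replace the spacings by independent exponential variables, and the discrete Parseval identity bounds the resulting error in all the models at once. A sixth-moment bound for quadratic forms does the rest. No Taylor expansion and no exponential deviation inequality is used. The proof also allows models of dimension up to the smaller sample size, whereas the original one stops below the cube root of the size of the reference sample.

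**Keywords:** Relative density, model selection, oracle inequality, uniform spacings.

**AMS Subject Classification 2010:** 62G05; 62G07; 62G30.

## 1. Introduction

### 1.1. Statistical model

Let $X$ and $X_0$ be real random variables with densities $f$ and $f_0$ on a common interval, on which $f_0$ is positive. Let $F_0$ be the cumulative distribution function (c.d.f.) of $X_0$. The variable $F_0(X)$ then has the density
$$r=\frac{f\circ F_0^{-1}}{f_0\circ F_0^{-1}}$$
on $(0;1)$, called the *relative density*. It is to be estimated from two independent i.i.d. samples $X_1,\dots,X_n$ and $X_{0,1},\dots,X_{0,n_0}$. The error is measured in the norm $\|\cdot\|$ of $L^2((0;1))$.

### 1.2. Motivation

Kernel estimators of $r$ were studied by Ćwik and Mielniczuk (1993) and Molanes-López and Cao (2008). For the related density ratio $f/f_0$, Holzmann and Meister (2026) obtain minimax rates by local polynomials, with a bandwidth that depends on the smoothness. The adaptive theory for $r$ is due to Chagny and Lacour (2015), referred to as CL below. Their main result (Theorem 2) says that a data-driven projection estimator achieves the best bias-variance trade-off, up to a numerical factor and a remainder of order $1/n+1/n_0$. Their Theorem 3 says the same when the penalty is estimated.

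The difficulty is that $F_0$ must be replaced by the empirical c.d.f. $\hat F_0$ inside oscillating basis functions. CL expand these functions to the third order around $F_0$. They control the resulting terms with the inequalities of Dvoretzky–Kiefer–Wolfowitz, Bernstein and Talagrand. The uniform control of the plug-in error (their Lemma 12) and the proof of their Theorem 3 are carried out in a supplement. Each differentiation costs a factor of the order of the dimension, and the dimensions are required to be $O(n_0^{1/3}/\ln^{2/3}n_0)$. We know of no other proof of these theorems.

### 1.3. Contribution and overview

We prove both theorems, for the same estimators, without expanding around $F_0$. We use instead that $\hat F_0$ takes its values in the grid $\{j/n_0\}$, on which the trigonometric basis is still orthogonal. The estimation error splits into two sums of (conditionally) independent vectors and two remainders. One moment inequality handles both sums. The remainders need little more than the Cauchy–Schwarz inequality. This gives a single bound on the errors of all the estimators, from which both theorems follow by deterministic arguments.

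The tools are classical. Conditioning on the reference sample is already done in CL, and the final deterministic step is that of Goldenshluger and Lepski (2011). The exponential representation of spacings can be found in Pyke (1965). Studying one sample through the spacings of the other is a standard approach to two-sample tests, see Holst and Rao (1980). The moment inequality is due to Whittle (1960). It was used for model selection by Li (1987), and Baraud (2000) also derives oracle inequalities from moment bounds. Our contribution is the decomposition (11) and the bounds on its terms. The minimax lower bound of CL is a separate result, which we do not revisit.

Section 2 defines the estimators and states the uniform error bound. Section 3 states the oracle inequalities. Section 4 contains all the proofs.

## 2. The collection of projection estimators

We work under the following assumption.

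**(H)** *The function $r$ is absolutely continuous and $\|r'\|<\infty$.*

CL assume that $r$ is continuously differentiable on $(0;1)$. The finiteness of $\|r'\|$ is implicit in their assumption, since $\|r'\|^2$ enters their remainder term (see their Lemma 9). We make it explicit, and we do not need $r'$ to be continuous. As $r$ is a density, (H) gives
$$1\le\|r\|\le\|r\|_\infty\le1+\|r'\|.$$

### 2.1. Approximation spaces

Let $\varphi_1=1$, $\varphi_{2l}(x)=\sqrt2\cos(2\pi lx)$ and $\varphi_{2l+1}(x)=\sqrt2\sin(2\pi lx)$. The model $S_m$ is the span of the first $D_m=2m+1$ of these functions, and $r_m$ is the orthogonal projection of $r$ onto $S_m$. The index set $\mathcal M$ is any nonempty set of nonnegative integers such that
$$D_m\le\min(n,n_0)\quad\text{for all }m\in\mathcal M.$$

### 2.2. Estimation on a fixed model

With $\hat F_0(x)=n_0^{-1}\sum_{k=1}^{n_0}\mathbf 1_{X_{0,k}\le x}$, the estimators of CL are
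$$\hat r_m=\sum_{l=1}^{D_m}\Big(\frac1n\sum_{i=1}^n\varphi_l(Z_i)\Big)\varphi_l,\qquad Z_i=\hat F_0(X_i).$$

### 2.3. Risk of the projection estimators

Set
$$\sigma_m^2=\frac{D_m}n+\|r\|^2\frac{D_m}{n_0}.$$
Our statements involve a number $\tau$, which may be chosen in either of two ways:

- (a) $\tau=48$, with no further condition on $\mathcal M$;
- (b) $\tau=12$, provided that $D_m^2\le\kappa n_0$ for all $m\in\mathcal M$ and some constant $\kappa$.

Case (b) contains the setting of CL. From now on, $C$ denotes a constant that depends only on an upper bound for $\|r'\|$, and on $\kappa$ in case (b).

**Proposition 1.** *Under (H), the variable $\Omega=\max_{m\in\mathcal M}\big(\|\hat r_m-r_m\|^2-\tau\sigma_m^2\big)_+$ satisfies*
$$\mathbb E[\Omega]\le C\Big(\frac1n+\frac1{n_0}\Big).$$

## 3. Adaptive optimal estimation

### 3.1. Model selection

Given a penalty $V:\mathcal M\to[0;\infty)$, the selection rule is
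$$A(m)=\max_{m'\in\mathcal M}\big(\|\hat r_{m'}-\hat r_{m\wedge m'}\|^2-V(m')\big)_+,\qquad \hat m\in\operatorname*{argmin}_{m\in\mathcal M}\{A(m)+V(m)\}.\tag{1}$$
CL take $V(m)=c_0\sigma_m^2$, where $c_0$ is a large enough numerical constant. Since $\|r\|$ is unknown, they also consider, for a fixed $m^*\in\mathcal M$, the penalty
$$\widetilde V(m)=c_0\Big(\frac{D_m}n+4\|\hat r_{m^*}\|^2\frac{D_m}{n_0}\Big).$$
We write $\tilde m$ for the index given by (1) with $\widetilde V$ in place of $V$.

### 3.2. Optimality in the oracle sense

**Theorem 2.** *Assume (H), and let $c_0\ge2\tau$. Then*
$$\mathbb E\big[\|\hat r_{\hat m}-r\|^2\big]\le\min_{m\in\mathcal M}\Big\{10\|r-r_m\|^2+5c_0\Big(\frac{D_m}n+\|r\|^2\frac{D_m}{n_0}\Big)\Big\}+C\Big(\frac1n+\frac1{n_0}\Big).$$

Case (b) gives Theorem 2 of CL for every $c_0\ge24$. This includes all the values allowed by their proof, which requires in particular $c_0\ge24(1+2\delta)$ for some $\delta>0$ (see the lines after their Lemma 11). Case (a) shows that their restriction on the dimensions can be dropped when $c_0\ge96$.

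**Theorem 3.** *Assume (H), let $c_0\ge2\tau$, and suppose that*
$$\|r-r_{m^*}\|^2+\tau\sigma_{m^*}^2\le\|r\|^2/4.\tag{2}$$
*Then*
$$\mathbb E\big[\|\hat r_{\tilde m}-r\|^2\big]\le\min_{m\in\mathcal M}\big\{10\|r-r_m\|^2+50c_0\sigma_m^2\big\}+Cc_0\Big(\frac1n+\frac1{n_0}\Big).$$

The assumptions of Theorem 3 of CL imply that $D_{m^*}\ge\ln n_0$, $D_{m^*}=O(n^{1/4})$ and $D_{m^*}=O(n_0^{1/3})$. Hence $\|r-r_{m^*}\|$, $D_{m^*}/n$ and $D_{m^*}/n_0$ all tend to zero as $n_0\to\infty$. Condition (2) therefore holds for $n_0$ large enough, and their statement follows. Their Besov assumption is not needed.

*Remark.* Rates follow in the usual way. Suppose that $\|r-r_m\|=O(D_m^{-\alpha})$, and use case (a) with the largest possible $\mathcal M$. Taking $D_m$ of order $\min(n,n_0)^{1/(2\alpha+1)}$ in either theorem gives the rate $(1/n+1/n_0)^{2\alpha/(2\alpha+1)}$.

## 4. Proofs

### 4.1. Preliminary notations and results

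#### 4.1.1. Notations

The letter $c$ denotes a numerical constant. Both $c$ and $C$ may vary between occurrences. For a real random variable $W$, we write $|W|_p=(\mathbb E|W|^p)^{1/p}$.

Let $N=n_0+1$. Unless otherwise stated, the indices $j,j'$ take the $N$ values $0,\dots,n_0$. Set
$$x_j=\frac j{n_0},\qquad J_j=\Big[\frac jN;\frac{j+1}N\Big],\qquad w_j=\int_{J_j}r.$$
Then $x_j\in J_j$, and
$$0\le w_j\le\frac{\|r\|_\infty}N,\qquad\sum_jw_j^2\le\frac{\|r\|^2}N,\tag{3}$$
the last bound by the Cauchy–Schwarz inequality.

When $m$ is fixed, we write $D=D_m$ and
$$K_x=\sum_{l=1}^D\varphi_l(x)\varphi_l\in S_m,\qquad K(x,y)=\langle K_x,K_y\rangle .$$
Thus $\langle K_x,t\rangle=t(x)$ for $t\in S_m$, $\|K_x\|^2=D$ and $|K(x,y)|\le D$. Moreover $\hat r_m=n^{-1}\sum_iK_{Z_i}$.

#### 4.1.2. Useful tools

*The discrete Parseval identity.* If $t\in S_m$, then $t^2$ is a trigonometric polynomial of degree at most $2m<n_0$. Hence $\sum_{j=1}^{n_0}t(x_j)^2=n_0\|t\|^2$. Since $t(x_0)=t(x_{n_0})$, we get $\sum_jt(x_j)^2\le2N\|t\|^2$. Consequently, for all $x$ and all real numbers $b_j$,
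$$\sum_jK(x,x_j)^2\le2ND,\tag{4}$$
$$\Big\|\sum_jb_jK_{x_j}\Big\|^2=\sup_{t\in S_m,\ \|t\|=1}\Big(\sum_jb_jt(x_j)\Big)^2\le2N\sum_jb_j^2.\tag{5}$$
The last bound does not depend on $m$.

*Uniform spacings.* Let $U_{(1)}<\dots<U_{(n_0)}$ be the ordered values of the uniform variables $F_0(X_{0,k})$, with $U_{(0)}=0$ and $U_{(N)}=1$. The variables $Y_i=F_0(X_i)$ have density $r$, and $Z_i=x_j$ if and only if $U_{(j)}\le Y_i<U_{(j+1)}$.

Let $\xi=(\xi_j)_j$ consist of $N$ independent standard exponential variables, with average $\bar\xi$. The vector $(\xi_j/\bar\xi)_j$ is independent of $\bar\xi$ and has the law of $(N(U_{(j+1)}-U_{(j)}))_j$ (Pyke, 1965). The estimators depend only on the $U_{(j)}$ and the $Y_i$. We may therefore assume that
$$L_j:=N(U_{(j+1)}-U_{(j)})=\xi_j/\bar\xi,$$
with $\xi$ independent of $(Y_i)_i$. For every integer $k\ge1$, Jensen's inequality gives $\mathbb E[\bar\xi^k]\ge1$, so that
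$$\mathbb E[L_j^k]\le\mathbb E[L_j^k]\,\mathbb E[\bar\xi^k]=\mathbb E[\xi_j^k]=k!.\tag{6}$$
Given $\xi$, the $Z_i$ are i.i.d., and take the value $x_j$ with probability
$$p_j=\int_{U_{(j)}}^{U_{(j+1)}}r\ \le\ \frac{\|r\|_\infty L_j}N.\tag{7}$$
By Hölder's inequality and (6), it follows that, for $k\le n$ and any $j_1,\dots,j_k$,
$$\mathbb P(Z_1=x_{j_1},\dots,Z_k=x_{j_k})=\mathbb E[p_{j_1}\cdots p_{j_k}]\le k!\,\big(\|r\|_\infty/N\big)^k.\tag{8}$$

*Difference quotients.* The maximal theorem of Hardy and Littlewood (1930) states that, for $h\in L^2((0;1))$, the function $h^*(u)=\sup_{v\ne u}|v-u|^{-1}|\int_u^vh|$ satisfies $\|h^*\|\le c\|h\|$. With $g=(r')^*$, we obtain
$$|r(v)-r(u)|\le g(u)|v-u|,\qquad\|g\|\le c\|r'\|.\tag{9}$$
If $r'$ is bounded, the constant $\|r'\|_\infty$ can be used in place of $g$ below. The maximal theorem is then unnecessary, and $C$ depends on $\|r'\|_\infty$.

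#### 4.1.3. The Whittle inequality

The following bound is a consequence of Whittle's (1960) inequality for quadratic forms. We include a derivation.

**Proposition 4.** *Let $(\eta_i)$ be i.i.d., either uniform on $\{-1,1\}$ or distributed as $\xi_0-1$. Let $(t_i)$ be a finite deterministic family in $S_m$, and let $a>0$ satisfy $\sum_i\|t_i\|^2\le a$. Then*
$$\mathbb E\Big[\Big(\Big\|\sum_i\eta_it_i\Big\|^2-2a\Big)_+\Big]\le\frac c{a^5}\Big(\sum_{i,k}\langle t_i,t_k\rangle^2\Big)^3.\tag{10}$$

*Proof.* Any martingale differences $d_i$ satisfy $|\sum d_i|_6^2\le c\,|\sum d_i^2|_3\le c\sum|d_i|_6^2$, by the inequalities of Burkholder (1973) and Minkowski. With $a_{ik}=\langle t_i,t_k\rangle$, write
$$M:=\Big\|\sum_i\eta_it_i\Big\|^2-\sum_i\|t_i\|^2=\sum_i\Big\{a_{ii}(\eta_i^2-1)+2\eta_i\sum_{k<i}a_{ik}\eta_k\Big\}.$$
The martingale bound, applied to the outer sum and then to the inner one, gives $|M|_6^2\le c\sum_{i,k}a_{ik}^2$. The positive part in (10) is at most $(M-a)_+\le M^6/a^5$. ∎

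### 4.2. Proof of Proposition 1

We decompose $\hat r_m-r_m=T_1^m+T_2^m+T_3^m+T_4^m$, where
$$\begin{aligned}
T_1^m&=\frac1n\sum_{i=1}^nK_{Z_i}-\sum_jp_jK_{x_j},&\qquad T_2^m&=\sum_j(\xi_j-1)w_jK_{x_j},\\
T_3^m&=\sum_j(p_j-w_j\xi_j)K_{x_j},& T_4^m&=\sum_jw_jK_{x_j}-r_m.
\end{aligned}\tag{11}$$
The first two terms are the fluctuations due to the two samples. The third is the cost of replacing the $p_j$ by independent variables, and the fourth is a deterministic rounding error. The following lemmas hold under (H) for every $m\in\mathcal M$, and are proved below.

**Lemma 5.** $\displaystyle\mathbb E\Big[\Big(\|T_1^m\|^2-8\frac{D_m}n\Big)_+\Big]\le\frac C{nD_m^2}$.

**Lemma 6.** $\displaystyle\mathbb E\Big[\Big(\|T_2^m\|^2-2\|r\|^2\frac{D_m}{n_0}\Big)_+\Big]\le\frac C{n_0D_m^2}$.

**Lemma 7.** $\displaystyle\mathbb E\Big[\max_{m\in\mathcal M}\|T_3^m\|^2\Big]\le\frac C{n_0}$.

**Lemma 8.** $\displaystyle\|T_4^m\|\le\pi\|r\|\frac{D_m}{n_0}$.

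Let
$$R=\sum_{m\in\mathcal M}\Big\{\Big(\|T_1^m\|^2-8\frac{D_m}n\Big)_++\Big(\|T_2^m\|^2-2\|r\|^2\frac{D_m}{n_0}\Big)_+\Big\}+\max_{m\in\mathcal M}\|T_3^m\|^2.$$
Since $\sum_{m\ge0}D_m^{-2}<\infty$, Lemmas 5–7 give $\mathbb E[R]\le C(1/n+1/n_0)$.

In case (a), Lemma 8 and the bound $D_m\le n_0$ yield
$$\|\hat r_m-r_m\|^2\le4\sum_{l=1}^4\|T_l^m\|^2\le32\frac{D_m}n+4(2+\pi^2)\|r\|^2\frac{D_m}{n_0}+4R\le48\sigma_m^2+4R.$$
Thus $\Omega\le4R$.

In case (b), we use the weights $3/2,6,12,12$, whose inverses add up to one:
$$\|\hat r_m-r_m\|^2\le\tfrac32\|T_1^m\|^2+6\|T_2^m\|^2+12\|T_3^m\|^2+12\|T_4^m\|^2\le12\sigma_m^2+12R+\frac{12\pi^2\kappa\|r\|^2}{n_0}.$$
Thus $\Omega\le12R+C/n_0$. ∎

#### 4.2.1. Proof of Lemma 5

We begin with the usual symmetrization. Let $(Z_i')$ be an independent copy of $(Z_i)$ given $\xi$, and let $(\eta_i)$ be independent uniform signs, independent of everything else. The function $\Phi(t)=(\|t\|^2-8D/n)_+$ is convex, so
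$$\mathbb E[\Phi(T_1^m)]\le\mathbb E\Big[\Phi\Big(\frac1n\sum_i\eta_i(K_{Z_i}-K_{Z_i'})\Big)\Big]\le\mathbb E\Big[\Phi\Big(\frac2n\sum_i\eta_iK_{Z_i}\Big)\Big].$$
Apply (10) given $(Z_i)$, with $t_i=2K_{Z_i}/n$ and $a=4D/n$. Using the convexity of the cube and the exchangeability of the $Z_i$, we get
$$\mathbb E[\Phi(T_1^m)]\le\frac c{n^7D^5}\,\mathbb E\Big[\Big(\sum_{i,k}K(Z_k,Z_i)^2\Big)^3\Big]\le\frac c{n^4D^5}\,\mathbb E\Big[\Big(\sum_{i=1}^nK(Z_1,Z_i)^2\Big)^3\Big].\tag{12}$$

Expand the last cube as a sum over triples of indices. For $0\le s\le3$, at most $cn^s$ triples contain exactly $s$ distinct indices other than $1$. In such a term, keep one factor for each of these $s$ indices, and bound each of the other $3-s$ factors by $D^2$. By (8) and (4), the product of the factors kept has expectation
$$\mathbb E\Big[\prod_{i=2}^{s+1}K(Z_1,Z_i)^2\Big]\le\frac C{N^{s+1}}\sum_j\Big(\sum_{j'}K(x_j,x_{j'})^2\Big)^s\le CD^s.$$
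The last expectation in (12) is therefore at most $C\sum_{s=0}^3n^sD^{6-s}\le Cn^3D^3$, since $D\le n$. This gives the bound $C/(nD^2)$. ∎

#### 4.2.2. Proof of Lemma 6

Take $\eta_j=\xi_j-1$ and $t_j=w_jK_{x_j}$. By (3) and (4),
$$\sum_j\|t_j\|^2\le\|r\|^2\frac D{n_0}=:a,\qquad\sum_{j,j'}\langle t_j,t_{j'}\rangle^2\le\frac{\|r\|_\infty^4}{N^4}\,2N^2D\le\frac{CD}{n_0^2}.$$
Since $a\ge D/n_0$, the right-hand side of (10) is at most $C(n_0/D)^5(D/n_0^2)^3=C/(n_0D^2)$. ∎

#### 4.2.3. Proof of Lemma 7

By (5), $\max_m\|T_3^m\|^2\le2N\sum_j(p_j-w_j\xi_j)^2$. It suffices to show that this last sum has expectation at most $C/N^2$.

Let $Q:[0;1]\to[0;1]$ be the function that maps each $J_j$ affinely onto $[U_{(j)};U_{(j+1)}]$, with slope $L_j$. Changing variables in (7), and using $\xi_j=L_j\bar\xi$, we have
$$p_j-w_j\xi_j=L_j\int_{J_j}\Delta(u)\,du,\qquad\Delta(u)=r(Q(u))-\bar\xi\,r(u).\tag{13}$$

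Let $\ell_j(u)\le1/N$ be the length of $J_j\cap[0;u]$. Then
$$W(u):=\bar\xi\,Q(u)-u=\sum_j\ell_j(u)(\xi_j-1)$$
is a sum of independent centered variables. Since $\xi_j-1$ has variance $1$ and fourth moment $9$, we have $\mathbb E[W(u)^4]\le9(\sum_j\ell_j(u)^2)^2\le9/N^2$. Moreover
$$\bar\xi-1=W(1),\qquad Q(u)-u=W(u)-W(1)Q(u).$$
By (9), $|\Delta(u)|\le g(u)\big(|W(u)|+|W(1)|\big)+r(u)|W(1)|$. Hence
$$|\Delta(u)|_4^2\le\frac3N\big(2g(u)+r(u)\big)^2.$$

We now apply the Cauchy–Schwarz inequality to (13), first in $u$ and then in the expectation. With (6), this gives
$$\sum_j\mathbb E\big[(p_j-w_j\xi_j)^2\big]\le\frac1N\sum_j\int_{J_j}|L_j|_4^2\,|\Delta(u)|_4^2\,du\le\frac{3\sqrt{24}}{N^2}\|2g+r\|^2\le\frac C{N^2}.\qquad∎$$

#### 4.2.4. Proof of Lemma 8

Let $t\in S_m$ with $\|t\|=1$, so that $\|t'\|\le2\pi m\le\pi D$. Since $x_j\in J_j$,
$$|\langle T_4^m,t\rangle|=\Big|\sum_j\int_{J_j}r(u)\big(t(x_j)-t(u)\big)du\Big|\le\sum_jw_j\int_{J_j}|t'|\le\frac{\|r\|}{\sqrt N}\,\frac{\|t'\|}{\sqrt N}\le\pi\|r\|\frac D{n_0},$$
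by (3) and the Cauchy–Schwarz inequality. As $T_4^m\in S_m$, the lemma follows. ∎

### 4.3. Proof of Theorem 2

By the definition of $\Omega$, and since $c_0\ge2\tau$,
$$\|\hat r_m-r_m\|^2\le V(m)/2+\Omega\quad\text{for all }m\in\mathcal M.\tag{14}$$
The theorem follows from Proposition 1 and the next lemma, applied with $\omega=\Omega$. The lemma is deterministic.

**Lemma 9.** *Let $V$ be any nonnegative penalty, and let $\hat m$ be given by (1). Let $\omega\ge0$ satisfy $\|\hat r_m-r_m\|^2\le V(m)/2+\omega$ for all $m\in\mathcal M$. Then, for all $m\in\mathcal M$,*
$$\|\hat r_{\hat m}-r\|^2\le10\|r-r_m\|^2+5V(m)+10\omega.$$

#### 4.3.1. Proof of Lemma 9

Only the indices $m'>m$ contribute to $A(m)$. For such an index, $\hat r_{m'}-\hat r_m$ is the sum of $r_{m'}-r_m$ and of the projection of $\hat r_{m'}-r_{m'}$ onto $S_m^\perp$. Therefore
$$\|\hat r_{m'}-\hat r_m\|^2\le2\|r-r_m\|^2+V(m')+2\omega,$$
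and $A(m)\le2\|r-r_m\|^2+2\omega$. Next, the definitions of $A$ and $\hat m$ give
$$\|\hat r_{\hat m}-\hat r_m\|^2\le A(m\wedge\hat m)+V(m\vee\hat m)\le A(m)+V(m)+A(\hat m)+V(\hat m)\le2\big(A(m)+V(m)\big).$$
Finally, by Pythagoras' theorem,
$$\|\hat r_{\hat m}-r\|^2\le4\big(A(m)+V(m)\big)+2\|r-r_m\|^2+2\|\hat r_m-r_m\|^2\le10\|r-r_m\|^2+5V(m)+10\omega.\qquad∎$$

### 4.4. Proof of Theorem 3

By (2) and the definition of $\Omega$, the loss $e=\|\hat r_{m^*}-r\|^2$ is at most $\|r\|^2/4+\Omega$. We also have $\|r\|^2\le2\|\hat r_{m^*}\|^2+2e$ and $\|\hat r_{m^*}\|^2\le2\|r\|^2+2e$. Hence
$$\|r\|^2-4\Omega\le4\|\hat r_{m^*}\|^2\le10\|r\|^2+8\Omega.$$
As $D_m\le n_0$, it follows that, with $V(m)=c_0\sigma_m^2$,
$$V(m)-4c_0\Omega\le\widetilde V(m)\le10V(m)+8c_0\Omega.$$
The left inequality and (14) show that Lemma 9 applies to $\widetilde V$, with $\omega=(1+2c_0)\Omega$. The right inequality then gives, for every $m\in\mathcal M$,
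$$\|\hat r_{\tilde m}-r\|^2\le10\|r-r_m\|^2+50V(m)+(10+60c_0)\Omega.$$
Taking expectations and using Proposition 1 completes the proof. ∎

## References

Y. Baraud. Model selection for regression on a fixed design. *Probab. Theory Related Fields*, 117(4):467–493, 2000.

D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1(1):19–42, 1973.

G. Chagny and C. Lacour. Optimal adaptive estimation of the relative density. *TEST*, 24:605–631, 2015. Statement numbers refer to the preprint of November 14, 2014. Supplementary material: hal-00955161.

J. Ćwik and J. Mielniczuk. Data-dependent bandwidth choice for a grade density kernel estimate. *Statist. Probab. Lett.*, 16(5):397–405, 1993.

A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39(3):1608–1632, 2011.

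G. H. Hardy and J. E. Littlewood. A maximal theorem with function-theoretic applications. *Acta Math.*, 54:81–116, 1930.

L. Holst and J. S. Rao. Asymptotic theory for some families of two-sample nonparametric statistics. *Sankhyā Ser. A*, 42:19–52, 1980.

H. Holzmann and A. Meister. Local polynomial density ratio estimation. arXiv:2609.38412, 2026.

K.-C. Li. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.*, 15(3):958–975, 1987.

E. Molanes-López and R. Cao. Plug-in bandwidth selector for the kernel relative density estimator. *Ann. Inst. Statist. Math.*, 60(2):273–300, 2008.

R. Pyke. Spacings. *J. Roy. Statist. Soc. Ser. B*, 27(3):395–449, 1965.

P. Whittle. Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.*, 5(3):302–305, 1960.
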